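# Sampled-Data Control Barrier Functions for Mechanical Systems: Feasibility for All Time and Sharp Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sampled-data barrier theorem of Shaw Cortez, Oetomo, Manzie and Choong enforces relative degree two constraints over a finite horizon, provided that a tightened quadratic program remains solvable. This paper replaces its barrier condition by another, still one affine inequality per constraint, and makes two contributions.

First, suppose that the continuous-time barrier conditions are strictly compatible with the input bounds on the boundary of a compact set. Then, for a small sampling period and small unmatched disturbances, the program is solvable and the constraints hold for all time, with no position margin.

Second, the distance at which the filter holds a system pushed against a constraint is bounded in closed form, and a lower bound is proved for every sampled-data controller facing amplitude-bounded disturbances. Near a nondegenerate boundary point with one active constraint, the two bounds agree asymptotically within a factor $1.072$. The factor is $1$ if the actuation is symmetric or sufficiently strong. For a disturbed double integrator with symmetric bounds, the result is exact at every sampling period: the program, suitably initialized, is solvable forever precisely when some controller can respect the joint limits.

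## I. Introduction

A digitally controlled mechanism reads its sensors every $T$ seconds and holds a torque in between. Its position constraints have relative degree two, its torques are bounded, and disturbances act unobserved during each hold. A safety filter for such a system must protect the constraints between samples and must remain solvable. It should also keep the mechanism no farther from the boundary than necessary.

Shaw Cortez et al. [1] brought zeroing control barrier functions [2] to this setting. For a constraint $h\ge0$ they use $B=\dot h+\alpha(h)$, subtract robustness margins from $h$ and $B$, and tighten the sampled barrier inequality. Their Theorems 2 and 3 give constraint satisfaction on a prescribed finite horizon for small disturbances. However, the tightened inequalities are presumed solvable, and the margins are not compared with what is necessary.

Later work reduced the margins. Breeden, Garg and Panagou [3] obtained a loss of order $T^2$ for undisturbed constraints of relative degree one. Breeden and Panagou [4] treated relative degree two with disturbances and input bounds. Other sampled-data conditions appear in [5]–[7]. These are sufficient conditions, without a matching converse over all controllers.

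Feasibility has been established for particular geometries. Box constraints are treated in [8] for Euler–Lagrange systems, and in [9], [10] through viable acceleration ranges, with disturbances in [10]. Alyaseen, Atanasov and Cortés [11] treat constraints with linear boundaries in continuous time, without disturbances.

Converse results are scarcer. Conditions that exclude robust invariant sets of discrete-time linear systems are given in [12]. Closest to the converse below is the work of Zapf et al. [13], which extends [14]. For a sampled double integrator with unrestricted input and disturbances of bounded slope, they find the optimal order of accuracy, with a factor three between the upper and lower constants.

The first contribution of this paper is a barrier inequality that needs no position margin (Theorem 1). It remains feasible for all time, for any finite number of constraints, under a continuous-time compatibility condition and for small $T$ and small unmatched disturbances (Theorem 2). The condition is verified for fully actuated systems with regular, possibly curved and nonconvex workspaces, spare static torque and small disturbances (Theorem 5).

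The second contribution identifies the cost of sampling. Suppose that the disturbances can move $\dot h$ and $\ddot h$ over intervals of lengths $\eta$ and $w$, and that a net acceleration $b$ is available in both normal directions. The relevant distance from the boundary is

$$W=\frac{T\eta}{2}+T\sum_{i\ge0}(\eta+wT-ibT)_+ .\tag{1}$$

Theorems 3 and 4 give upper and lower bounds of this form for nonlinear systems, and Corollary 1 compares them. Theorem 6 shows that (1) is exact for a double integrator with symmetric bounds. To my knowledge, neither this threshold nor a filter attaining it was known.

Several ingredients are borrowed. The coordinate $h+T\dot h/2$, the associated deadbeat law, and the comparison of two disturbance continuations appear in [13]. Piecewise linear braking curves are classical in discrete time-optimal control; see [15]. Inter-sample values are bounded through the convex hull property of Bernstein polynomials.

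### Notation

Write $z_+=\max\{z,0\}$, $t_k=kT$ and $x_k=x(t_k)$. Gradients are row vectors, $L_fh$ is a Lie derivative, and $\|\cdot\|$ is the Euclidean norm. An extended class-$\mathcal K$ function is continuous, strictly increasing and zero at zero. In proofs, the constraint index is dropped when only one constraint is involved, and a subscript $k$ means evaluation at $(x_k,u_k)$.

## II. Sampled-Data Barrier Functions of Relative Degree Two

### A. A Barrier Condition for Any Sampling Period

Consider

$$\dot x=f(x)+g(x)u_k+p(x)d+Ee,\qquad t\in[t_k,t_{k+1}),\tag{2}$$

where $f,g,p$ are locally Lipschitz and $E$ is a constant matrix. The input $u_k$ lies in a nonempty compact convex set $U$. The disturbances are measurable, with $d(t)$ in a nonempty compact set $D$ and $\|e(t)\|\le\theta$. The state is measured exactly at the sampling times.

The constraint set is $\mathscr C=\{x:h_j(x)\ge0,\ j=1,\dots,l\}$. Each $h_j$ and $L_fh_j$ has a locally Lipschitz gradient, and $L_gh_j=0$, $L_ph_j=0$. Thus $d$ acts at the acceleration level, while $e$ may be unmatched. The model of [1] is the case $D=\{0\}$, $E=I$.

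Let $a_j(x,u,d)=L_f^2h_j+L_gL_fh_j\,u+L_pL_fh_j\,d$, and define

$$a_j^-=\min_{d\in D}a_j,\quad a_j^+=\max_{d\in D}a_j,\quad v_j^\pm=L_fh_j\pm\theta\|\nabla h_jE\|,\quad c_j^\pm=h_j+\tfrac T2v_j^\pm.\tag{3}$$

The functions $a_j^\pm$ are affine in $u$. The widths $w_j=a_j^+-a_j^-$ and $\eta_j=v_j^+-v_j^-$ do not depend on $u$.

**Lemma 1.** *Let $X$ be compact. There is $K_0$, independent of $T>0$ and $\theta\in[0,1]$, with the following property for $\nu=K_0(T+\theta)$. On any initial part of $[t_k,t_{k+1}]$ during which $x\in X$, almost everywhere,*

$$v_j^-\le\dot h_j\le v_j^+,\qquad |\dot v_j^\pm-a_j(x_k,u_k,d(t))|\le\nu .\tag{4}$$

*Proof.* The first assertion follows from $\dot h_j=L_fh_j+\nabla h_jEe$. For the second,

$$\dot v_j^\pm=a_j(x(t),u_k,d(t))+\nabla(L_fh_j)Ee\pm\theta\tfrac{d}{dt}\|\nabla h_jE\|.$$

On $X$ the speed $\|\dot x\|$ is bounded, and $\nabla h_j$ and $a_j(\cdot,u,d)$ are Lipschitz, uniformly in $u$ and $d$. Replacing $x(t)$ by $x_k$ therefore costs $O(T)$, and the last two terms are $O(\theta)$. ∎

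Theorems 1, 3 and 4 hold with any $\nu$ for which (4) is valid on $X$.

For $b>0$, $z\in\mathbb R$ and $c\ge0$, define

$$G_b(z)=T\sum_{i\ge0}(z-ibT)_+,\qquad \phi_b(c)=\min_{n\in\mathbb Z_{\ge1}}\Big\{\frac{c}{nT}+\frac{n-1}{2}bT\Big\}.\tag{5}$$

The function $G_b$ is a sampled braking distance. Also let $R_b(s)=Ts/2+s^2/(2b)$ and $\Lambda=8-4\sqrt3<1.072$. The next lemma is proved in the Appendix.

**Lemma 2.**

1. *For all $z$, $G_b(z)=Tz_++G_b(z-bT)$. On $[0,\infty)$, $G_b$ is convex and superadditive, and $G_b(z)=\max_{n\ge1}\{nTz-\frac{n(n-1)}2bT^2\}$. Its inverse there is $\phi_b$, which is increasing, subadditive and $1/T$-Lipschitz. Moreover $\phi_b(c)\le c/T$, with equality for $c\le bT^2$.*
2. *If $c\ge0$ and $0<z\le\phi_b(c+Tz)$, then $\phi_b(c)\ge z-bT$.*
3. *For $b'>0$, $\phi_b\ge\min\{1,b/b'\}\,\phi_{b'}$.*
4. *For $s\ge0$, $G_b(s)\le\Lambda\max\{Ts,R_b(s)\}$.*
5. *For $s\ge0$ and $\lambda\ge1$, $G_{b/\lambda}(\lambda s)\le\lambda^3G_b(s)$.*

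Given a function $\rho$ on $[0,\infty)$, the proposed barrier inequality for constraint $j$ is

$$v_j^-(x_k)+T\big(a_j^-(x_k,u_k)-\nu\big)\ \ge\ -\rho\big(c_j^-(x_k)\big).\tag{6}$$

It is affine in $u_k$, with the same coefficient direction $L_gL_fh_j$ as in [1].

**Theorem 1.** *Let $T>0$, $h_j(x_0)\ge0$ and $c_j^-(x_0)\ge0$. Suppose that the inputs satisfy (6) with functions $\rho$, possibly depending on $k$, such that $0\le\rho(c)\le c/T$. Then $h_j(x(t))\ge0$ and $c_j^-(x_k)\ge0$ for as long as (6) has been enforced and $x$ has remained in $X$.*

*Suppose also that the function $\rho$ used at $t_k$ is nondecreasing, and is $1/T$-Lipschitz on $[0,c_j^-(x_k)]$. Then, at $x_{k+1}$, the number $z=-v_j^-$ satisfies*

$$z\le0\quad\text{or}\quad z\le\rho(c_j^-+Tz).\tag{7}$$

*Proof.* Assume $h_k,c_k^-\ge0$, and let $\xi$ be the left side of (6). Then $\xi\ge-\rho(c_k^-)\ge-c_k^-/T$. Integration of (4) gives $v^-_{k+1}\ge\xi$ and, for $\tau\in[0,1]$,

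$$h(x(t_k+\tau T))\ge(1-\tau)^2h_k+2\tau(1-\tau)c_k^-+\tau^2\big(c_k^-+\tfrac T2\xi\big).\tag{8}$$

All three coefficients are nonnegative. Also $c^-_{k+1}\ge c_k^-+T\xi\ge0$. Induction proves the first assertion.

If $z>0$, then $z\le-\xi$, and (8) gives

$$c^-_{k+1}+Tz=h_{k+1}+\tfrac T2z\ge c_k^--\tfrac T2(-\xi-z).$$

Hence $\rho(c^-_{k+1}+Tz)\ge\rho(c_k^-)-\frac12(-\xi-z)\ge-\xi-\frac12(-\xi-z)\ge z$. ∎

### B. Feasibility and Safety for All Time

Theorem 1, like Theorem 2 of [1], is conditional on the existence of admissible inputs. That existence is now derived from a continuous-time condition.

Let $\alpha$ be a continuously differentiable extended class-$\mathcal K$ function, and put

$$B_j=L_fh_j+\alpha(h_j),\qquad \mathscr S=\{x\in\mathscr C:B_j(x)\ge0\text{ for all }j\}.$$

**Assumption 1.** *The set $\mathscr S$ is nonempty and compact. For each $x\in\mathscr S$ there is $u\in U$ such that*

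$$a_j^-(x,u)+\alpha'(h_j)L_fh_j>0\quad\text{for all $j$ with }B_j(x)=0.\tag{9}$$

**Remark 1.** Absorb the position margins of [1] into $h_j$. If $\mathscr S$ is nonempty and compact, and the program of [1] is solvable throughout $\mathscr S$ with a positive sampling margin, then its inequalities imply (9) with $D=\{0\}$. No independence of the active constraints is required.

Positive Lipschitz functions $b_1,\dots,b_l$ are called *braking rates* if the input in Assumption 1 can be chosen so that also $a_j^-(x,u)>b_j(x)$ whenever $h_j(x)=L_fh_j(x)=0$.

**Lemma 3.** *Under Assumption 1, all sufficiently small positive constants are braking rates. Suppose that $x^*\in\mathscr S$ has $h_j=L_fh_j=0$ and $B_i>0$ for $i\ne j$. If $0<b<\max_Ua_j^-(x^*,u)$, then there are braking rates with $b_j\ge b$ near $x^*$.*

*Proof.* An input satisfying (9) at $x$ does so with a positive slack on a neighborhood in which no additional $B_i$ vanishes. A finite cover of $\mathscr S$ gives a common slack $\mu>0$. Where $h_j=L_fh_j=0$ this reads $a_j^-\ge\mu$, so every positive constant below $\mu$ is a braking rate.

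Let $u^*$ maximize $a_j^-(x^*,\cdot)$. It satisfies $a_j^->b$ and the $j$th inequality of (9) on a neighborhood $O$ of $x^*$ in which no other $B_i$ vanishes. Choose a Lipschitz cutoff $\psi$ with values in $[0,1]$, supported in $O$ and equal to one near $x^*$. Set $b_j=\max\{\mu/2,b\psi\}$ and $b_i=\mu/2$ for $i\neq j$. Use $u^*$ wherever $b_j>\mu/2$. ∎

For a parameter $\sigma>0$, define

$$\rho_b(c)=\max\big\{\min\{\alpha(c),c/T\},\ \min\{\phi_b(c),\sigma\}\big\}.\tag{10}$$

This function is nondecreasing and lies between $0$ and $c/T$. It retains the designer's velocity profile $\alpha$ and adds a braking curve at speeds below $\sigma$.

Let $\mathscr U(x_k)$ be the set of inputs in $U$ that satisfy (6), with $\rho=\rho_{b_j(x_k)}$, for every $j$. The proposed filter is

$$u_k=\operatorname*{argmin}_{u\in\mathscr U(x_k)}\|u-u_{\mathrm{nom},k}\|^2.\tag{11}$$

It is a quadratic program when $U$ is a polytope.

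**Theorem 2.** *Let Assumption 1 hold. Fix braking rates and a compact set $X$ containing $\mathscr S$ in its interior, and take $\nu$ from Lemma 1. There is $\varepsilon_0>0$ such that the following holds for all $T,\sigma\in(0,\varepsilon_0]$ and $\theta\in[0,\varepsilon_0]$.*

*Suppose that $h_j(x_0)\ge0$ and $v_j^-(x_0)+\alpha(h_j(x_0))\ge0$ for all $j$. For all disturbances and all successive choices $u_k\in\mathscr U(x_k)$, every set $\mathscr U(x_k)$ is nonempty, and*

$$x(t)\in\mathscr C\cap X\qquad\text{for all }t\ge0 .$$

*In particular, this holds under (11) for every nominal input. For $\theta=0$, the admitted initial states are all of $\mathscr S$.*

*Proof.* Take $\varepsilon_0\le1$, and let $\bar c$ bound all $|h_j|+|v_j^-|$ on $X$ for $\theta\le1$. Reduce $\varepsilon_0$ so that $T\alpha'\le1$ on $[0,\bar c]$. On that interval, $\rho_b=\max\{\alpha,\min\{\phi_b,\sigma\}\}$ and $\rho_b$ is $1/T$-Lipschitz.

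Choose $r>0$ so that the closed $2r$-neighborhood of $\mathscr S$ lies in the interior of $X$. Reduce $\varepsilon_0$ so that a solution in $X$ moves by at most $r$ in one period. Let $K$, independent of $T,\sigma,\theta$, be such that each $b_j$ changes by at most $KT$ during that time.

Call $x\in X$ *regular* if, for each $j$, it satisfies $h_j\ge0$, $c_j^-\ge0$, and (7) with $\rho=\rho_{b'}$ for some $b'>0$ with $|b'-b_j(x)|\le KT$.

*Claim.* For small $\varepsilon_0$, every regular state $x$ lies within $r$ of $\mathscr S$ and has $\mathscr U(x)\neq\emptyset$.

Otherwise there is a sequence of counterexamples $x$ along which $T,\sigma,\theta\to0$, and hence $\nu\to0$. Pass to a subsequence with $x\to\bar x$. For each $j$, (7) implies $z\le0$ or $z\le\alpha(c_j^-+Tz)+\sigma$. In the limit, $B_j(\bar x)\ge0$. Thus $\bar x\in\mathscr S$, and the distance assertion eventually holds.

Let $\bar u$ be the input associated with $\bar x$ in the definition of braking rates. Fix $j$, and abbreviate $c=c_j^-(x)$, $z=-v_j^-(x)$ and $b=b_j(x)$. Inequality (6) for $\bar u$ is

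$$a_j^-(x,\bar u)-\nu\ge\kappa:=\frac{z-\rho_b(c)}{T}.$$

It suffices to show that $\limsup\kappa<a_j^-(\bar x,\bar u)$.

If $B_j(\bar x)>0$, then $z-\rho_b(c)\le z-\alpha(c)\to-B_j(\bar x)$, so $\kappa\to-\infty$. If $B_j(\bar x)=0$, pass to a subsequence on which one of the following alternatives of (7) holds throughout.

- *Case $z\le0$.* Then $\kappa\le0$. The limit satisfies $0\le L_fh_j=-\alpha(h_j)\le0$. Hence $h_j=L_fh_j=0$ at $\bar x$, and $a_j^-(\bar x,\bar u)>0$.

- *Case $0<z\le\alpha(c+Tz)$.* By the mean value theorem,
$$\kappa\le\frac{\alpha(c+Tz)-\alpha(c)}T\longrightarrow-\alpha'(h_j(\bar x))L_fh_j(\bar x).$$
This limit is less than $a_j^-(\bar x,\bar u)$ by (9).

- *Case $0<z\le\min\{\phi_{b'}(c+Tz),\sigma\}$.* Then $z\to0$, so again $h_j=L_fh_j=0$ at $\bar x$. Put $\lambda=\min\{1,b/b'\}$, so that $1-\lambda\le KT/b$ and $\lambda b'\le b$. Parts 2 and 3 of Lemma 2 give $\rho_b(c)\ge\lambda(z-b'T)$. Therefore
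$$\kappa\le\frac{K\sigma}{b}+b\longrightarrow b_j(\bar x)<a_j^-(\bar x,\bar u).$$

There are finitely many constraints, so $\bar u\in\mathscr U(x)$ eventually along a subsequence. This contradiction proves the claim.

The initial state lies in $\mathscr S$ and is regular. Indeed, if $z>0$, then $z\le\alpha(h_j)\le\alpha(c_j^-+Tz)$ and $c_j^-\ge h_j-T\alpha(h_j)/2\ge0$. If $z\le0$, then $c_j^-\ge h_j\ge0$.

Now let $x_k$ be regular. The claim gives $\mathscr U(x_k)\ne\emptyset$ and shows that the solution exists and stays in $X$ until $t_{k+1}$. By Theorem 1 it stays in $\mathscr C$, and $x_{k+1}$ is regular with $b'=b_j(x_k)$. Induction completes the proof. ∎

**Remark 2.** The theorem in [1] also preserves the velocity bound $B_j\ge0$. Theorem 2 preserves it only up to a tolerance, which can be prescribed through $X$. Proposition 1 below shows that, in general, this relaxation is necessary to approach the boundary at order $T^2$.

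### C. Distance Kept from the Constraint Boundary

A filter could be safe merely by repelling the state from the boundary. Its conservatism is therefore measured by $\limsup_{t\to\infty}h_j$ when the nominal input pushes toward constraint $j$.

Say that $u_k$ *presses at rate $b$* on constraint $j$ if (6) holds with equality or $a_j^+(x_k,u_k)+\nu\le-b$. For example, suppose that $u_{\mathrm{nom},k}\in U$ satisfies the latter inequality and that no other barrier inequality is active in (11). The solution then either activates (6) or equals $u_{\mathrm{nom},k}$, so it presses.

**Theorem 3.** *Fix $j$ and $N\subset X$. Suppose that $\eta_j\le\bar\eta$, $w_j\le\bar w$ and $b_j\ge b>0$ on $N$, and that*

$$s:=\bar\eta+T(\bar w+2\nu)<\sigma .$$

*Consider a solution that remains in $N$, with $h_j(x_0),c_j^-(x_0)\ge0$. If its inputs belong to $\mathscr U(x_k)$ and press at rate $b$, then*

$$\limsup_{t\to\infty}h_j(x(t))\le\frac{T\bar\eta}2+G_b(s).\tag{12}$$

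*Proof.* Write $G=G_b$ and $c_k=c_k^-$; the latter is nonnegative by Theorem 1. Let

$$\zeta_k=v_k^-+\bar\eta+T(a_k^++\nu),\qquad V_k=c_k+G(\zeta_k).$$

Integration of $\dot h\le v^-+\bar\eta$ and $\dot v^-\le a_k^++\nu$ gives

$$v^-_{k+1}+\bar\eta\le\zeta_k,\qquad c_{k+1}\le c_k+T\zeta_k.\tag{13}$$

As in (8), on $[t_k,t_{k+1}]$ the function $h$ is at most a convex combination of

$$h_k,\qquad c_k+\tfrac T2\bar\eta,\qquad c_k+\tfrac T2\bar\eta+\tfrac T2\zeta_k .$$

The last two numbers are at most $V_k+T\bar\eta/2$. The same bound on the preceding interval gives $h_k\le V_{k-1}+T\bar\eta/2$. It thus suffices to prove $\limsup V_k\le G(s)$.

For $k\ge1$, put $P_k=V_{k-1}+T\min\{\zeta_{k-1},0\}$. By (13) and Lemma 2(1),

$$P_k\ge c_k+G(\zeta_{k-1}-bT).$$

If $a_k^++\nu\le-b$, then $\zeta_k\le\zeta_{k-1}-bT$, so $V_k\le P_k$. Otherwise (6) is an equality, and

$$\zeta_k\le s-\min\{\phi_b(c_k),\sigma\}.\tag{14}$$

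If $c_k>G(s)$, this gives $\zeta_k<0$ and $V_k=c_k\le P_k$. If $c_k\le G(s)$, set $z=\phi_b(c_k)\le s$. Superadditivity then gives $V_k\le G(z)+G(s-z)\le G(s)$.

In every case $V_k\le\max\{G(s),P_k\}$. Hence $\max\{V_k,G(s)\}$ is nonincreasing, with some limit $V_\infty$.

Suppose that $V_\infty>G(s)$. Then $V_k\le P_k$ for all $k\ge1$, so $\min\{\zeta_k,0\}\to0$. At a step where (14) holds, necessarily $c_k=V_k\ge V_\infty$, and $\zeta_k$ is at most a fixed negative number. There are therefore only finitely many such steps. Thereafter $\zeta_k\le\zeta_{k-1}-bT$, which contradicts $\min\{\zeta_k,0\}\to0$. ∎

In the converse, a *controller* is any deterministic rule that selects $u_k\in U$ from the states, inputs and disturbances observed up to $t_k$. It may be nonlinear and discontinuous, and may have unlimited memory.

**Theorem 4.** *Fix $j$ and a compact set $N\subset X$. Assume that $\theta=0$ or that $\nabla h_jE\ne0$ on $N$. Suppose that $b^+,b^->0$ and that, on $N\times U$,*

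$$\eta_j\ge\underline\eta,\qquad w_j\ge\underline w,\qquad a_j^-+\nu\le b^+,\qquad a_j^+-\nu\ge-b^- .$$

*Let $s=\underline\eta+T(\underline w-2\nu)\ge0$ and $b=\min\{b^+,b^-\}$. Suppose that, from some initial state, a controller keeps $x(t)\in N$ and $h_j(x(t))\ge0$ for all times and all disturbances. Then some disturbance gives*

$$\limsup_{t\to\infty}h_j(x(t))\ge\underline W:=\frac{T\underline\eta}2+\max\Big\{\frac{G_{b^+}(s)+G_{b^-}(s)}2,\ R_b(s)\Big\}.\tag{15}$$

*Proof.* On each sampling interval the disturbance makes one of two moves. Move $+$ holds $d$ at a maximizer of $a(x_k,u_k,\cdot)$, and move $-$ holds it at a minimizer. Move $\pm$ also uses

$$e=\pm\theta(\nabla hE)^\top/\|\nabla hE\|$$

along the solution, or $e=0$ if $\theta=0$. This feedback is Lipschitz near $N$. Each piece of the resulting solution is a response to an admissible disturbance, so it stays in $N$ and extends over the whole interval.

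Under move $\pm$ we have $\dot h=v^\pm$ and $|\dot v^\pm-a_k^\pm|\le\nu$. With $\xi_k^\pm=v_k^\pm+Ta_k^\pm$, that move gives

$$\begin{aligned}|v_{k+1}^\pm-\xi_k^\pm|&\le\nu T,\\ |h_{k+1}-c_k^\pm-\tfrac T2\xi_k^\pm|&\le\tfrac12\nu T^2,\\ |c_{k+1}^\pm-c_k^\pm-T\xi_k^\pm|&\le\nu T^2.\end{aligned}\tag{16}$$

The input $u_k$ is the same for both moves, so

$$c_k^+\ge c_k^-+\tfrac T2\underline\eta,\qquad \xi_k^+\ge\xi_k^-+s+2\nu T.\tag{17}$$

Fix a finite history of moves, and suppose that $h\le H$ along all of its continuations. We show that $H\ge\underline W$. Let $m=\inf c^-$ and $M=\sup c^+$, taken over the sample states of these continuations. Both are finite because $N$ is compact.

Given $\delta>0$, choose a continuation that reaches $c_k^-\le m+\delta$. A further move $-$ must leave $h_{k+1}\ge0$ and $c^-_{k+1}\ge m$. By (16),

$$c_k^-+\tfrac T2\xi_k^-\ge-\tfrac12\nu T^2,\qquad T\xi_k^-\ge-\delta-\nu T^2.\tag{18}$$

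The first inequality also gives $c_k^-+T\xi_k^-\ge-m-\delta-\nu T^2$.

Now play move $+$ from $t_k$ onward instead. Then $\xi^+$ decreases by at most $b^-T$ per step. For every $n\ge1$, (16)–(18) yield

$$\begin{aligned}M\ge c^+_{k+n}&\ge c_k^++nT\xi_k^+-\tfrac{n(n-1)}2b^-T^2-n\nu T^2\\
&\ge\tfrac T2\underline\eta+(c_k^-+T\xi_k^-)+(n-1)T\xi_k^-+nTs-\tfrac{n(n-1)}2b^-T^2+n\nu T^2\\
&\ge\tfrac T2\underline\eta-m-n\delta+nTs-\tfrac{n(n-1)}2b^-T^2 .\end{aligned}$$

Let $\delta\to0$ and then maximize over $n$ to obtain

$$M+m\ge\tfrac T2\underline\eta+G_{b^-}(s).\tag{19}$$

On the same continuation, (16)–(18) give

$$h_{k+1}\ge\tfrac T2(\underline\eta+s),\qquad v^+_{k+1}\ge s-\delta/T.$$

Afterward $\dot h=v^+$ and $\dot v^+\ge-b^-$, so $h$ rises by at least $(s-\delta/T)_+^2/(2b^-)$. Hence

$$H\ge\tfrac T2\underline\eta+R_{b^-}(s).\tag{20}$$

Apply the same argument to $H-h$, which also lies in $[0,H]$. This interchanges the two moves and the numbers $b^\pm$, and replaces $(m,M)$ by $(H-M,H-m)$. Thus (20) also holds with $b^+$, and

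$$2H-M-m\ge\tfrac T2\underline\eta+G_{b^+}(s).$$

Adding this to (19) eliminates $m$ and $M$. Together with the two versions of (20), it proves $H\ge\underline W$.

Consequently, for each $i\ge1$, every history has a finite nonempty continuation on which $h$ exceeds $\underline W-1/i$. Concatenating these continuations gives (15). ∎

**Corollary 1.** *Let Assumption 1 hold, and let $x^*\in\mathscr S$ have $h_j=L_fh_j=0$ and $B_i>0$ for $i\ne j$. Suppose that $w_j(x^*)>0$, that $\theta=0$ or $\nabla h_j(x^*)E\ne0$, and that*

$$b_*^+=\max_Ua_j^-(x^*,u),\qquad b_*^-=-\min_Ua_j^+(x^*,u)$$

*are positive. Let $W^*$ be (1) with $\eta=\eta_j(x^*)$, $w=w_j(x^*)$ and $b=b_*:=\min\{b_*^+,b_*^-\}$.*

*For each $\varepsilon>0$ there are braking rates and a compact neighborhood $N$ of $x^*$ with the following property. For fixed $\sigma$ and all sufficiently small $T,\theta$, Theorems 3 and 4 apply on $N$. Their bounds are respectively*

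$$\text{at most }(1+\varepsilon)W^*\qquad\text{and}\qquad\text{at least }(1-\varepsilon)W^*/\Lambda .$$

*The factor $\Lambda$ can be replaced by $1$ if $b_*^+=b_*^-$ or $\eta+wT\le b_*T$. The same conclusions hold for $D=\{0\}$, where $w=0$, provided that $\theta>0$ and $T^2/\theta$ is also sufficiently small.*

*Proof.* Put $s^*=\eta+wT$ and fix $\lambda>1$. In either case, $\nu T/s^*\to0$ in the stated limit.

Use Lemma 3 and a small $N$ to apply Theorem 3 with $b=b_*/\lambda$, $\bar\eta\le\lambda\eta$ and $s\le\lambda s^*$. Lemma 2(5) bounds (12) by $\lambda^3W^*$.

Similarly, apply Theorem 4 with $b^\pm=\lambda b_*^\pm$, $\underline\eta\ge\eta/\lambda$ and $s\ge s^*/\lambda$. The scaling inequality of Lemma 2(5) also holds for $R_b$. Thus (15) is at least

$$\lambda^{-3}\Big[\tfrac T2\eta+\max\big\{\tfrac12(G_{b_*^+}+G_{b_*^-})(s^*),\,R_{b_*}(s^*)\big\}\Big].$$

Since every $G_b(s^*)\ge Ts^*$, Lemma 2(4) shows that the bracket is at least $W^*/\Lambda$. If $b_*^+=b_*^-$ or $s^*\le b_*T$, the first entry of the maximum is $G_{b_*}(s^*)$, so the bracket is at least $W^*$. Take $\lambda$ close to one. ∎

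**Remark 3.** Theorem 4 concerns disturbances that are bounded in amplitude only. A known bound on their slope permits estimation and a higher order of accuracy [13].

## III. Workspace Constraint Satisfaction

### A. Mechanical System

Consider

$$\ddot q=F(q,\dot q)+\Gamma(q)u+P(q)d\tag{21}$$

with locally Lipschitz data and state $x=(q,\dot q)$. An unmatched term $Ee$ may be added as in (2). The workspace $Q=\{q:h_j(q)\ge0\text{ for all }j\}$ is nonempty, and each $h_j$ is of class $C^3$.

**Assumption 2.**

1. *The $h_j$ include affine upper and lower limits on every coordinate of $q$.*
2. *At each $q\in Q$ there is a vector $\chi$ with $\nabla h_j(q)\chi>0$ for every active constraint.*
3. *For each $q\in Q$, the set $F(q,0)+\Gamma(q)U$ contains the origin in its interior.*

For a bounded workspace, condition 1 can be met by adding limits that are never active. Condition 2 is the Mangasarian–Fromovitz condition, which allows dependent active gradients. For a fully actuated Euler–Lagrange system, condition 3 says that the gravity torque lies in the interior of $U$.

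### B. Proposed Constraint Satisfying Control

The next theorem verifies Assumption 1 from these static conditions. The slow-motion argument in part (a) follows that of [11] for linear boundaries. Part (b) shows that the optimal distance is attained for several constraints simultaneously.

**Theorem 5.** *Let Assumption 2 hold.*

*(a) There are $\gamma_0,d_0,b>0$ such that Assumption 1 holds, with braking rates $b_j\equiv b$, whenever $\alpha(h)=\gamma h$, $0<\gamma\le\gamma_0$, and $\|d\|\le d_0$ on $D$. Moreover $Q\times\{0\}\subset\mathscr S$. Hence Theorem 2 applies.*

*(b) Let $\theta=0$, and fix $\gamma$, $X$ and $\sigma$. Suppose that the active constraints at $q^*\in Q$ are $h_1,\dots,h_r$ and have independent gradients. Put $x^*=(q^*,0)$. Suppose that $D$ lies in a sufficiently small ball about the origin, whose radius does not depend on $T$.*

*For all small $T$ there is a sampled feedback that (11) leaves unchanged and that, from $x^*$, guarantees*

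$$\|x(t)-x^*\|=O(T),\qquad 0\le h_j(q(t))\le w_j(x^*)T^2+O(T^3)$$

*for all $j\le r$, all $t\ge0$ and all disturbances.*

*Conversely, suppose that a controller keeps the state in $\mathscr C$ and within a small distance $\delta$ of $x^*$ for all disturbances. Then, for each $j\le r$, some disturbance gives*

$$\limsup_{t\to\infty} h_j\ge\big(w_j(x^*)-O(\delta+T)\big)T^2.$$

*Proof.* (a) We have $\mathscr S=\{(q,\gamma\omega):(q,\omega)\in Y\}$, where

$$Y=\{(q,\omega):q\in Q,\ h_j(q)+\nabla h_j(q)\omega\ge0\text{ for all }j\}.$$

This set is independent of $\gamma$, contains $Q\times\{0\}$, and is compact by condition 1.

Fix $(q,\omega)\in Y$, and let $J$ index the constraints with $h_j+\nabla h_j\omega=0$. For small $\varepsilon>0$, condition 2 gives

$$\nabla h_j(\varepsilon\chi-\omega)=h_j+\varepsilon\nabla h_j\chi>0,\qquad j\in J.$$

By condition 3, some $u\in U$ makes $F(q,0)+\Gamma(q)u$ a positive multiple of $\varepsilon\chi-\omega$. A finite cover of $Y$, as in Lemma 3, gives $b>0$ such that at every point of $Y$ some input satisfies

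$$\nabla h_j\big(F(q,0)+\Gamma(q)u\big)\ge3b,\qquad j\in J .$$

At $(q,\gamma\omega)$, the left side differs from $a_j^-+\gamma L_fh_j$ by $O(\gamma+d_0)$, uniformly on $Y$. Choose $\gamma_0,d_0$ so that this difference is at most $b$. Then $a_j^-+\gamma L_fh_j\ge2b$ for $j\in J$. This proves both (9) and the braking condition.

(b) Complete $h_1,\dots,h_r$ by affine functions vanishing at $q^*$ to local coordinates $y_i$. Define $v_i,c_i,a_i^-,w_i$ for these coordinates by (3). Lemma 1 applies to the added functions with their own $\nu=O(T)$.

Choose a compact neighborhood $N\subset X$ of $x^*$ on which $(y,\dot y)$ are bi-Lipschitz coordinates. By condition 3 and convexity of $U$, after shrinking $N$ there is $\mu>0$ with the following property. For every sufficiently small $D$ and every $x\in N$, the vector $(a_i^-(x,u))_i$ takes every value in the cube with sides $[-\mu,\mu]$ as $u$ ranges over $U$.

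For small $D$ and then small $T$, we also have

$$\bar w_i:=\max_Nw_i+2\nu\le\min\{b,\mu/3\}.$$

Choose $u_k$ to solve the deadbeat equations

$$v_i+T(a_i^--\nu)=-c_i/T\qquad\text{for all }i .$$

We show by induction that, at each sample,

$$0\le y_i\le\bar w_iT^2,\qquad 0\le c_i\le\bar w_iT^2,\qquad |v_i|\le\bar w_iT .$$

These bounds hold initially. They imply $|a_i^-|\le2\bar w_i+\nu\le\mu$, so the required input exists. They also place $x_k$ within $O(T)$ of $x^*$, so the solution stays in $N$ for the next period.

By (4), the next value of $v_i$ lies in $-c_i/T+[0,\bar w_iT]$, and the next value of $c_i$ lies in $[0,\bar w_iT^2]$. During the period, $y_i$ lies between the Bernstein quadratics with coefficients

$$(y_i,\ c_i,\ c_i/2)\qquad\text{and}\qquad(y_i,\ c_i,\ c_i/2+\bar w_iT^2/2),$$

where $y_i,c_i$ are the sample values. All these coefficients lie in $[0,\bar w_iT^2]$, which completes the induction.

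Thus $\|x(t)-x^*\|=O(T)$, and $w_i(x_k)=w_i(x^*)+O(T)$. Repeating the induction with this estimate gives the stated bound.

For $j\le r$ and small $T$, we have $c_j\le bT^2$ and $c_j/T\le\sigma$. Hence $\rho_b(c_j)=c_j/T$, and (6) holds with equality. For the remaining constraints, the left side of (6) is $O(T)$, while the right side stays below a negative constant. Therefore $u_k\in\mathscr U(x_k)$.

For the converse, apply Theorem 4 on the closed $\delta$-ball, with $\underline\eta=0$, $\underline w=w_j(x^*)-O(\delta)$ and large $b^\pm$. Then use $G_{b^\pm}(s)\ge Ts$. If $s<0$, the assertion follows from $h_j\ge0$. ∎

## IV. Results for a Single Joint

For a double integrator, no smallness assumption is needed. Consider

$$\dot q=\omega+e,\qquad\dot\omega=u_k+d,\qquad |u_k|\le u_{\max},\quad|d|\le d_{\max}<u_{\max},\quad|e|\le\theta,\tag{22}$$

with $h_1=q$ and $h_2=\ell-q$. Here (4) holds globally with $\nu=0$. Put

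$$b=u_{\max}-d_{\max},\qquad s=2\theta+2d_{\max}T.$$

**Theorem 6.** *For every $T>0$, the following statements are equivalent.*

1. *From some initial state, some controller keeps $0\le q(t)\le\ell$ for all times and all disturbances.*
2. *The joint range satisfies*
$$\ell\ge W=\theta T+T\sum_{i\ge0}\big(2\theta+2d_{\max}T-i(u_{\max}-d_{\max})T\big)_+ .\tag{23}$$
3. *From $(q,\omega)=(\ell/2,0)$, the filter (11) with $\rho=\phi_b$ in (6) is always solvable and keeps $0\le q(t)\le\ell$, for all nominal inputs and all disturbances.*

*Proof.* Clearly 3 implies 1. Under statement 1, the velocity is uniformly bounded, since $q$, $e$ and $\dot\omega$ are bounded. Theorem 4 therefore applies on a compact set, with $\underline\eta=2\theta$, $\underline w=2d_{\max}$ and $b^\pm=b$. It gives $\ell\ge\theta T+G_b(s)$, which is (23).

Assume (23), and write $z_j=-v_j^-$. At every state,

$$z_1+z_2=2\theta,\qquad c_1^-+c_2^-=\ell-\theta T\ge G_b(s).$$

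Initially $z_j=\theta$ and $c_j^-\ge G_b(s)/2\ge G_b(s/2)\ge G_b(\theta)$. Thus $h_j,c_j^-\ge0$ and (7) hold initially. Theorem 1 preserves these properties at each step where the filter is solvable.

Put $\kappa_j=(z_j-\phi_b(c_j^-))/T$. The two barrier inequalities are

$$d_{\max}+\kappa_1\le u\le-d_{\max}-\kappa_2 .$$

Subadditivity gives $\phi_b(c_1^-)+\phi_b(c_2^-)\ge s$. Hence $\kappa_1+\kappa_2\le-2d_{\max}$, and this interval is nonempty.

By (7) and Lemma 2(2), $\kappa_j\le b$. The left endpoint is therefore at most $u_{\max}$, and the right endpoint is at least $-u_{\max}$. So the interval meets $U$. Induction and Theorem 1 give statement 3. ∎

The following proposition explains why the velocity bound of [1] was relaxed.

**Proposition 1.** *In (22), let $\theta=0$ and $\gamma>0$. Suppose that a controller preserves $B=\omega+\gamma q\ge0$ for all disturbances. Then the constant disturbance $d=d_{\max}$ gives*

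$$\limsup_{t\to\infty} q(t)\ge2d_{\max}T/\gamma.$$

*Proof.* Switching to $-d_{\max}$ for one period would lower the next sample of $B$ by at least $2d_{\max}T$. Hence $\omega_k+\gamma q_k\ge2d_{\max}T$ for $k\ge1$. If the conclusion failed, $\omega_k$ would eventually exceed a positive constant. Since $q_{k+1}-q_k=T(\omega_k+\omega_{k+1})/2$, this would force $q_k\to\infty$, a contradiction. ∎

Table I evaluates (23) for $\theta=0$, $d_{\max}=1\ \mathrm{rad/s^2}$ and the sampling period $T=3$ ms used in [1].

**Table I.** Smallest joint range that can be maintained.

| $u_{\max}/d_{\max}$ | $\ge3$ | $2$ | $1.5$ | $1.25$ |
|---|---|---|---|---|
| $W/(d_{\max}T^2)$ | $2$ | $3$ | $5$ | $9$ |
| $W$ in $10^{-5}$ rad | $1.8$ | $2.7$ | $4.5$ | $8.1$ |

With the slope $\gamma=3.3\ \mathrm{s^{-1}}$ from the experiments of [1], Proposition 1 gives a distance of at least $1.8\times10^{-3}$ rad for every controller that preserves $B\ge0$.

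## V. Conclusion

Under strict continuous-time compatibility, and for small sampling periods and small unmatched disturbances, one affine inequality per constraint gives feasibility and safety for all time without a position margin. Upper and lower bounds identify the distance from the boundary that sampling makes unavoidable. For a double integrator with symmetric bounds, they give the exact condition for safe control to exist.

Three limitations remain. The threshold $\varepsilon_0$ in Theorem 2 comes from compactness and is not explicit. For weak and asymmetric actuation, the asymptotic bounds may differ by a factor of up to $8-4\sqrt3$. Measurement errors and the contact constraints of the grasping application in [1] are not treated.

## VI. Appendix

*Proof of Lemma 2.*

(1) The recursion follows by separating the first term of the series. For $z\ge0$, the sum of the positive terms $T(z-ibT)$ is the largest partial sum, which gives the maximum formula. The inverse of this maximum of increasing affine functions is the minimum of their inverses, namely $\phi_b$. Convexity of $G_b$ and concavity of $\phi_b$, with value zero at zero, give superadditivity and subadditivity. All slopes of $\phi_b$ are at most $1/T$, and $G_b(z)=Tz$ on $[0,bT]$.

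(2) The hypothesis is $G_b(z)\le c+Tz$. By the recursion, $G_b(z-bT)\le c$, which gives the assertion.

(3) Compare the expressions in (5) for each $n$.

(4) Put $y=s/(bT)$. If $y\le1$, then $G_b(s)=Ts$. If $y\in[n-1,n]$ with $n\ge2$, then

$$\frac{G_b(s)}{R_b(s)}=1+\frac{(y-n+1)(n-y)}{y(y+1)} .$$

For $n\ge3$, the last fraction is at most $1/24$. For $n=2$, it is at most $\beta=7-4\sqrt3>1/24$, because

$$\beta y(y+1)-(y-1)(2-y)=(1+\beta)y^2+(\beta-3)y+2$$

has discriminant $\beta^2-14\beta+1=0$.

(5) For $y\in(n-1,n)$,

$$\frac{sG_b'(s)}{G_b(s)}=\frac{y}{y-(n-1)/2}\le2 .$$

Thus $G_b(\lambda^2s)\le\lambda^4G_b(s)$. Finally, (5) gives $G_{b/\lambda}(\lambda s)=\lambda^{-1}G_b(\lambda^2s)$. ∎
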